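\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HT}{\mathcal{H}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Query-optimal thresholding algorithms for\\ sparse linear inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Thresholding algorithms reconstruct a $k$-sparse vector from measurements taken with an $m\times n$ matrix $A$ by repeated gradient steps. Several techniques, among them heavy-ball momentum, have been used to make them faster. This paper determines how much access to $A$ the reconstruction actually requires. We propose a variable-width thresholding pursuit that is stable under noise and exact without noise. It works under the sharp restricted isometry conditions of $\ell_1$-minimization, such as $\delta_{2k}<1/\sqrt2$. One version reads only $O(nk)$ entries of $A$ in its entire run and performs $O(nk+mk^2)$ operations, with no preprocessing and no dependence on the accuracy or on the dynamic range of the signal. As $n/k$ grows, it reads a vanishing fraction of the entries used by a single gradient. We prove that stable recovery requires $\Omega(nk)$ entries. A second version uses $O(k)$ columns of $A$ and $O(\sqrt{k\log n})$ products with $A^T$. For large enough dimensions, we prove that exact recovery in this model requires $\Omega(\sqrt k)$ products, and that every deterministic algorithm, with any form of momentum, requires $k$.
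\end{abstract}

\section{Introduction}\label{sec-intro}

Many tasks in signal and image processing lead to the sparse linear inverse (SLI) problem, in which a vector $x\in\R^n$ with at most $k$ significant entries is to be found from
\begin{equation}\label{model}
y=Ax+\nu .
\end{equation}
Here $A\in\R^{m\times n}$ with $m<n$ is the measurement matrix, and $\nu$ is an unknown noise vector. Two common formulations are the sparse least squares problem
\begin{equation}\label{l0}
\min_z\{\|y-Az\|_2^2:\ \|z\|_0\le k\}
\end{equation}
and, for accurate measurements, the $\ell_1$-minimization problem
\begin{equation}\label{l1}
\min_z\{\|z\|_1:\ Az=y\}.
\end{equation}
Let $S$ index the $k$ largest entries of $x$ in magnitude. An estimate $\hat x$ is called a \emph{stable recovery} if
\begin{equation}\label{stable}
\|\hat x-x_S\|_2\le C\|\nu'\|_2,\qquad \nu':=\nu+Ax_{\overline S},
\end{equation}
for a constant $C$. When $x$ is $k$-sparse and $\nu=0$, this means that $\hat x=x$ exactly.

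Algorithms for \eqref{l0} include iterative hard thresholding \cite{BD09}, hard thresholding pursuit (HTP) \cite{F11}, CoSaMP \cite{NT09} and the optimal $k$-thresholding methods \cite{Z20,ZL21}. They are usually analyzed under the restricted isometry property (RIP) \cite{CT05}. Optimal $k$-thresholding is expensive on large problems, which motivated the cheaper iterations of \cite{MZK21,ZL22}. For the same reason, Sun, Zhou and Zhao \cite{SZZ23} combined it with the heavy-ball method of Polyak \cite{P64}. They proved linear convergence to the error level \eqref{stable}, for instance under $\delta_{3k}<0.2079$ for their relaxed pursuit algorithm, and they observed a speed-up in experiments. Their work raises two questions. How far can the cost of a thresholding algorithm be reduced? Can information kept from earlier steps lower the order of the number of gradients?

All these algorithms, as well as the recent ones in \cite{MZ26,MM26}, form the gradient $A^T(y-Ax^p)$ in every iteration. Relative accuracy $\epsilon$ takes $O(\log(1/\epsilon))$ gradients. For exact recovery, HTP and orthogonal matching pursuit (OMP) take $O(k)$ gradients \cite{BFH16,Z11}, which cost $O(kmn)$ operations. The nearly linear running time of \cite{KLLST23} and the bounds for stochastic thresholding \cite{NNW17} also grow with the required accuracy. Sublinear-time decoders such as \cite{GLPS14} rely on specially designed matrices, while hashing \cite{JTD11} and gradient sketching \cite{KC12} work with precomputed summaries of the matrix. Two works are closest to ours. Clarkson, Hazan and Woodruff \cite{CHW12} sample entries to solve linear classification to additive accuracy $\epsilon$ in time $O(\epsilon^{-2}(m+n)\log n)$. Rakotomamonjy, Ko\c{c}o and Ralaivola \cite{RKR15} use bandit algorithms in the selection step of OMP and CoSaMP, with guarantees that depend on the gaps between the entries of each gradient.

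In this paper we introduce the variable-width thresholding pursuit (VTP) in two versions.
\begin{itemize}
\item VTP with tournament selection (VTP-T) achieves \eqref{stable} after reading $O(nk)$ entries of $A$, using $O(nk+mk^2)$ operations (Theorem \ref{thm-entry}). No algorithm achieves \eqref{stable} with $o(nk)$ entries (Theorem \ref{lb-entry}).
\item VTP with memory-based selection (VTP-M) achieves \eqref{stable} with $O(k)$ columns of $A$ and $O(\sqrt{k\log n})$ products with $A^T$ (Theorem \ref{thm-product}). In large enough dimensions, exact recovery requires $k$ products for deterministic algorithms (Theorem \ref{lb-det}) and $\Omega(\sqrt k)$ products for randomized ones (Theorem \ref{lb-rand}).
\end{itemize}
Both versions apply to every matrix with $\delta_{tk}<\sqrt{(t-1)/t}$ for some $t\ge4/3$, or with $\delta_k<1/3$ and $k\ge2$. These are the sharp conditions for \eqref{l1} \cite{CZ13,CZ14}, and they cover all the RIP conditions of \cite{SZZ23}. They force $m=\Omega(k\log(n/k))$ \cite[Chapter 10]{FR13}. Thus the entire run of VTP-T reads an $O(1/\log(n/k))$ fraction of the matrix. The term $mk^2$ is the usual cost of a single least squares problem on a known support. We are not aware of earlier results giving either of these complexities.

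The results rest on one observation. To halve the residual, it suffices to locate roughly the $j$ largest entries of a bounded number of gradients, where $j$ counts the entries of $x$ that are missing at the current scale. We call $j$ the \emph{width}. A small width requires only a crude estimate of the gradient, and the widths over all scales add up to $O(k)$.

Several tools are borrowed. The estimator of inner products is that of \cite{CHW12}, and the tournament follows the elimination schemes of \cite{EMM06,FOPS17}. The inner loop is a generalized conditional gradient method \cite{BLM09} with an inexact oracle \cite{J13}. Grouping the entries of a signal by magnitude in order to count iterations goes back to \cite{NT09,Z11,BFH16}.

The paper proceeds as follows. Section \ref{sec-prelim} gives the notation, the assumptions and the algorithms. Section \ref{sec-vtp} analyzes VTP for an arbitrary selection rule, and Section \ref{sec-rules} derives the complexity of its two versions. The lower bounds are proved in Section \ref{sec-lower}.

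\section{Preliminary and algorithms}\label{sec-prelim}

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. From now on $\|\cdot\|$ is the Euclidean norm, or the spectral norm for matrices. The columns of $A$ are $a_1,\dots,a_n$. For $\Omega\subseteq[n]$, the complement is $\overline\Omega$, and $z_\Omega$ agrees with $z$ on $\Omega$ and vanishes elsewhere. The set $\mathcal L_j(z)$ indexes the $j$ largest entries of $z$ in magnitude, with ties broken by index, and $\HT_j(z)=z_{\mathcal L_j(z)}$. Soft thresholding is defined by $\mathcal S_\lambda(z)_i=\operatorname{sign}(z_i)(|z_i|-\lambda)_+$.

Real arithmetic operations, comparisons, square roots and draws of a random number have unit cost. An algorithm receives $y$ and accesses $A$ in one of two ways.
\begin{itemize}
\item In the \emph{entry model} it reads individual entries of $A$.
\item In the \emph{product model} it reads individual columns of $A$ and requests products $A^Tv$ for vectors $v$ of its choice. A product $Az$ is formed from the columns in $\supp(z)$.
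\end{itemize}
HTP, CoSaMP, OMP and their heavy-ball variants belong to the product model, with one product and $O(k)$ columns per iteration.

\subsection{Definitions and basic inequalities}

The restricted isometry constant $\delta_s=\delta_s(A)$ is the least $\delta\ge0$ such that $|\|Az\|^2-\|z\|^2|\le\delta\|z\|^2$ for all $s$-sparse $z$ \cite{CT05}. Our analysis needs only the following property.

\begin{definition}\label{def-adm}
Let $\kappa\ge1$. The matrix $A$ is \emph{$\kappa$-admissible} if
\begin{equation}\label{upper}
\|Ah\|\le\|h\|\quad\text{for all $2k$-sparse } h,
\end{equation}
and if, for all $k$-sparse $x$ and all $z\in\R^n$,
\begin{equation}\label{sharp}
\|z-x\|\le\kappa\Big(\|A(z-x)\|+\frac{(\|z\|_1-\|x\|_1)_+}{\sqrt k}\Big).
\end{equation}
\end{definition}

Inequality \eqref{sharp} is a standard consequence of the $\ell_2$-robust null space property \cite[Theorem 4.25]{FR13}. Every $2k$-sparse vector is a difference $z-x$ of $k$-sparse vectors, and after a change of sign we may assume $\|z\|_1\le\|x\|_1$. Hence an admissible matrix satisfies
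\begin{equation}\label{lower}
\|h\|\le\kappa\|Ah\|\quad\text{for all $2k$-sparse } h.
\end{equation}
By duality, \eqref{upper} gives
\begin{equation}\label{dual}
\|(A^Tr)_\Lambda\|\le\|r\|\quad\text{whenever } |\Lambda|\le2k .
\end{equation}
We also use the elementary bound $\|\HT_k(z)-x\|\le2\|z-x\|$ for $k$-sparse $x$. The next lemma shows that any RIP condition that suffices for \eqref{l1} gives admissibility.

\begin{lemma}\label{lem-adm}
Let $s\ge k$ and $0\le\delta<\delta^*\le1$. Suppose that for every matrix with $\delta_s<\delta^*$, every $k$-sparse vector is the unique solution of \eqref{l1} for its own measurements. If $\delta_s(A)\le\delta$, then $A/2$ is $\kappa$-admissible with $\kappa=2(178/(\delta^*-\delta))^2$.
\end{lemma}

\begin{proof}
Splitting a $2k$-sparse vector into two $k$-sparse parts and using $\delta_k\le1$ gives \eqref{upper} for $A/2$.

For \eqref{sharp}, scale so that $h=z-x$ has unit norm, and put $\zeta=\|Ah\|+(\|z\|_1-\|x\|_1)_+/\sqrt k$. It suffices to show that $178\sqrt\zeta\ge\delta^*-\delta$, so we may assume $\zeta\le1$. Let $\Lambda=\mathcal L_k(h)$ and $X=\supp(x)$. Then
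\[
\|h_{\overline\Lambda}\|_1-\|h_\Lambda\|_1\le\|h_{\overline X}\|_1-\|h_X\|_1\le\|z\|_1-\|x\|_1\le\zeta\sqrt k .
\]
Thus $\|h_{\overline\Lambda}\|_1\le2\sqrt k$. Since $\|h_{\overline\Lambda}\|_\infty\le\|h_\Lambda\|/\sqrt k$, we get $\|h_{\overline\Lambda}\|^2\le2\|h_\Lambda\|$, and so $\|h_\Lambda\|\ge1/3$.

Let $e$ be the nonnegative multiple of $h_{\overline\Lambda}$ with $\|e\|_1=(\|h_{\overline\Lambda}\|_1-\|h_\Lambda\|_1)_+$. Then $\|e\|^2\le\|e\|_1\|e\|_\infty\le\zeta$. The inequality $\|Ae\|\le\sqrt{1+\delta_k}\,(\|e\|+\|e\|_1/\sqrt k)$ of \cite[Proposition 3.5]{NT09} shows that $h'=h-e$ satisfies $\|Ah'\|\le4\sqrt\zeta$. Set
\[
A'=A-Ah'h_\Lambda^T/\|h_\Lambda\|^2 .
\]
Then $A'h'=0$ and $\|h'_{\overline\Lambda}\|_1\le\|h'_\Lambda\|_1$. So $h'_\Lambda$ is not the unique solution of \eqref{l1} for $A'$, and therefore $\delta_s(A')\ge\delta^*$. On the other hand, $\|A-A'\|\le12\sqrt\zeta$ implies $\delta_s(A')\le\delta+24\sqrt{2\zeta}+144\zeta\le\delta+178\sqrt\zeta$.
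\end{proof}

\subsection{Algorithms}\label{sec-alg}

The algorithms use the parameters
\begin{equation}\label{param}
\begin{gathered}
\eta=\frac1{64\kappa^2},\qquad \eps=\frac{\eta^2}{8\kappa^2},\qquad \alpha=\frac1\eps,\qquad \theta=\frac{\eps^3}3,\qquad \beta=1-\theta,\\
N=\Big\lceil\frac1\theta\ln\frac1\eps\Big\rceil,\qquad K=k\Big(3+\log_2\frac{3\kappa}\eps\Big).
\end{gathered}
\end{equation}
Until Section \ref{sec-lower}, the constants in $O(\cdot)$ depend only on $\kappa$, and they do so polynomially. In particular, $N=O(1)$ and $K=O(k)$.

New indices enter through a selection rule, which is an additive form of the head approximation in \cite{HIS15}.

\begin{definition}\label{def-rule}
A \emph{selection rule} takes $r\in\R^m$ and a width $j\in[k]$. Using fresh randomness, it returns a set $J\subseteq[n]$ with $|J|\le j$ such that $g=A^Tr$ satisfies
\begin{equation}\label{head}
\E\big(\|\HT_j(g)\|^2-\|g_J\|^2\big)\le\eps^2\|r\|^2 .
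\end{equation}
For $r=0$ it returns $J=\emptyset$.
\end{definition}

\noindent\textbf{Trial of width $j$ at a $k$-sparse point $b$.}
Set $\Omega=\supp(b)$, $\lambda=\eta\|y-Ab\|/\sqrt k$ and $z^0=b$. For $t=0,\dots,N-1$, let $r^t=y-Az^t$, obtain $J_t$ from the selection rule applied to $(r^t,j)$, and set
\begin{equation}\label{inner}
u^t=\mathcal S_{\alpha\lambda}\big(b+\alpha(A^Tr^t)_{\Omega\cup J_t}\big),\qquad z^{t+1}=\beta z^t+\theta u^t .
\end{equation}
Return $v=\HT_k(z^N)$. The trial \emph{succeeds} if $\|y-Av\|\le\|y-Ab\|/2$.

\medskip
Only the columns in $\Omega\cup J_t$ are used in \eqref{inner}. The residuals obey
\begin{equation}\label{momentum}
r^{t+1}=\beta r^t+\theta(y-Au^t),
\end{equation}
so the direction $A^Tr^t$ accumulates past gradients with momentum $\beta$.

\medskip
\noindent\textbf{VTP algorithm.} Input $(A,y,k,\kappa)$ and a selection rule. Set $x^0=0$ and $Q=\emptyset$.
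\begin{itemize}
\item[S1] At $x^p$, let $\rho_p=\|y-Ax^p\|$. Run trials at $x^p$ of widths $\min\{2^i,k\}$, $i=0,1,2,\dots$, until one succeeds. Let $v$ be its output.
\item[S2] Add $\{i:|v_i|>\kappa\rho_p\}$ to $Q$, and compute
\[
v'=\arg\min_z\{\|y-Az\|:\ \supp(z)\subseteq Q\}.
\]
\item[S3] Let $x^{p+1}$ be whichever of $v$ and $v'$ has the smaller residual.
\end{itemize}
Repeat S1--S3. Stop and return $\hat x=x^p$ as soon as $\rho_p=0$, or $|Q|>k$, or the next trial would raise the total width of all trials above $60K$.

\medskip
\noindent\textbf{Tournament selection (VTP-T).} Put $d=\lceil2j/\eps^2\rceil$ and $q=\lceil44^2j/\eps^4\rceil$.
\begin{itemize}
\item[T1] Assign each index in $[n]$ to one of $d$ groups, independently and uniformly.
\item[T2] In round $l=0,1,\dots$, pair the surviving indices within each group, leaving at most one unpaired. Draw $q_l=\lceil(3/2)^lq\rceil$ new independent row indices $h$ with probabilities $r_h^2/\|r\|^2$. For each paired index $i$, let $\hat g_i$ be the average of $A_{hi}\|r\|^2/r_h$ over these rows. In each pair, eliminate the index with the smaller $|\hat g_i|$.
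\item[T3] When every nonempty group has one survivor, read the columns of the survivors and compute their values $g_i$ exactly. Return the $j$ survivors with the largest $|g_i|$, or all of them if there are fewer.
\end{itemize}

\noindent\textbf{Memory-based selection (VTP-M).} Fix an integer $j_0$ with $0\le j_0\le\eps^2k/9$, and let
\[
M=\lceil72\eps^{-2}j_0\ln(240n^2NK)\rceil .
\]
Before the first iteration, draw $\Pi\in\R^{M\times m}$ with independent $\mathcal N(0,1/M)$ entries and store $A^T\Pi^T$. This takes $M$ products, and it is omitted if $j_0=0$.
\begin{itemize}
\item[M1] If $j>j_0$, compute $g=A^Tr$ by one product.
\item[M2] If $j\le j_0$, compute $\hat g=(A^T\Pi^T)\Pi r$. Call $i$ a candidate if $|\hat g_i|\ge2\eps\|r\|/(3\sqrt j)$. If there are more than $9j/\eps^2$ candidates, stop VTP. Otherwise read their columns and compute their values $g_i$ exactly.
\item[M3] Among the computed entries with $|g_i|\ge\eps\|r\|/\sqrt j$, take the $j$ largest in magnitude, or all of them if there are fewer. Read their columns and return their indices.
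\end{itemize}
In both versions, every column that has been read in full is stored.

\begin{remark}
The parameters \eqref{param} are chosen to keep the proofs short over the whole range of Lemma \ref{lem-adm}, and the resulting constants are very large. Our results concern orders of complexity. We make no claim about practical speed with these values.
\end{remark}

\section{Analysis of VTP}\label{sec-vtp}

In this section $A$ is $\kappa$-admissible. Since $y=Ax_S+\nu'$, we may assume in the lemmas that $x$ is $k$-sparse. We first show that a trial stays bounded whatever indices are selected. Write $g^t=A^Tr^t$. The vector $u^t$ in \eqref{inner} is the solution of
\begin{equation}\label{prox}
\min_u\Big\{-\ip{g^t}{u}+\lambda\|u\|_1+\frac{\|u-b\|^2}{2\alpha}:\ \supp(u)\subseteq\Omega\cup J_t\Big\}.
\end{equation}

\begin{lemma}\label{lem-bounded}
If $\|y-Ab\|=1$, then $\|r^t\|\le4\kappa$ and $\|A(u^t-z^t)\|\le6\alpha\kappa$ throughout a trial at $b$.
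\end{lemma}

\begin{proof}
Suppose that $\|r^t\|\le4\kappa$, which holds for $t=0$. Put $h=u^t-b$. This vector is $2k$-sparse. We have $|h_i|\le\alpha|g_i^t|+\alpha\lambda$ on $\Omega$ and $|h_i|\le\alpha|g_i^t|$ on $J_t\setminus\Omega$. By \eqref{dual}, $\|h\|\le\alpha(4\kappa+\eta)$. Hence
\[
\|y-Au^t\|\le1+\|h\|\le5\alpha\kappa,\qquad \|A(u^t-z^t)\|\le\|r^t\|+\|y-Au^t\|\le6\alpha\kappa .
\]
Comparing $u^t$ with $b$ in \eqref{prox} gives
\[
\ip{g^t}{h}\ge\lambda(\|u^t\|_1-\|b\|_1)+\frac{\|h\|^2}{2\alpha}\ge-\eta\|h\|+\frac{\|h\|^2}{2\alpha}\ge-\frac{\alpha\eta^2}2=-4\kappa^2 .
\]
Thus $\ip{r^t}{y-Au^t}=\ip{r^t}{r^0}-\ip{g^t}{h}\le8\kappa^2$. It follows from \eqref{momentum} that
\[
\|r^{t+1}\|^2\le16\kappa^2\beta^2+16\kappa^2\beta\theta+25\theta^2\alpha^2\kappa^2=\kappa^2(16\beta+25\theta\eps/3)\le16\kappa^2 .
\]
This completes the induction.
\end{proof}

The next lemma shows that the width has to cover only the part of $x$ that is missing from $b$ and is significant at the current scale.

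\begin{lemma}\label{lem-trial}
Let $b$ be $k$-sparse with support $\Omega$ and $\rho=\|y-Ab\|>0$. Suppose that $\|\nu\|\le\eta\rho$ and
\begin{equation}\label{wide}
\|x_{\overline\Omega}-\HT_j(x_{\overline\Omega})\|\le\eps\rho .
\end{equation}
Then a trial of width $j$ at $b$ succeeds with probability at least $3/4$. If the selection rule is deterministic, it always succeeds.
\end{lemma}

\begin{proof}
Scale so that $\rho=1$. By \eqref{lower}, $\|x-b\|\le\kappa(1+\eta)\le2\kappa$. Define
\[
F(z)=\tfrac12\|y-Az\|^2+\lambda(\|z\|_1-\|x\|_1).
\]
Since $\|b\|_1-\|x\|_1\le\|(b-x)_\Omega\|_1\le2\kappa\sqrt k$, we have $F(z^0)\le\frac12+2\kappa\eta\le1$.

We first construct a substitute for $x$ that is feasible for \eqref{prox}. Fix $t$ and drop it from $z^t,u^t,r^t,g^t,J_t$. Write $x=x_\Omega+c+e$ with $c=\HT_j(x_{\overline\Omega})$. Then $\|c\|\le2\kappa$ and $\|e\|\le\eps$. Let $c_l^*$, $g_l^*$ and $\gamma_l^*$ be the $l$th largest magnitudes in $c$, $g$ and $g_J$, respectively. Define $w$, supported on $J$, by placing $c_l^*$ at the index of $J$ with the $l$th largest $|g_i|$, with the sign of $g_i$, for $l\le|J|$. Put
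\[
D_t=\big(\|\HT_j(g)\|^2-\|g_J\|^2\big)^{1/2}.
\]
Because $0\le\gamma_l^*\le g_l^*$, we have $\sum_{l\le j}(g_l^*-\gamma_l^*)^2\le D_t^2$. The rearrangement and Cauchy--Schwarz inequalities give
\[
\ip{g}{c-w}\le\sum_{l\le j}c_l^*(g_l^*-\gamma_l^*)\le2\kappa D_t .
\]
Also $\ip ge\le\|r\|\|Ae\|\le4\kappa\eps\le\eta^2/2$. The vector $x'=x_\Omega+w$ is supported on $\Omega\cup J$, and it satisfies $\|x'\|_1\le\|x\|_1$ and $\|x'-b\|\le4\kappa$. Comparing $u$ with $x'$ in \eqref{prox} and using $(4\kappa)^2/(2\alpha)=\eta^2$, we obtain
\begin{equation}\label{compare}
-\ip gu+\lambda(\|u\|_1-\|x\|_1)\le-\ip{g}{x'}+\eta^2\le-\ip gx+\tfrac32\eta^2+2\kappa D_t .
\end{equation}

Next we estimate $F(z^N)$. Expanding the square and using the convexity of $\|\cdot\|_1$ yields
\[
F(z^{t+1})\le\beta F(z)+\theta\Big[\tfrac12\|r\|^2-\ip{g}{u-z}+\lambda(\|u\|_1-\|x\|_1)+\tfrac\theta2\|A(u-z)\|^2\Big].
\]
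By convexity, $\frac12\|r\|^2-\ip{g}{x-z}\le\frac12\|\nu\|^2\le\eta^2/2$. By Lemma \ref{lem-bounded}, the last term in the bracket is at most $18\theta\alpha^2\kappa^2=6\eps\kappa^2\le\eta^2$. Together with \eqref{compare}, these bounds give
\[
F(z^{t+1})\le\beta F(z^t)+\theta(3\eta^2+2\kappa D_t).
\]
Since $\beta^N\le\eps\le\eta^2$, it follows that
\[
F(z^N)\le4\eta^2+X,\qquad X:=2\kappa\sum_{t<N}\theta\beta^{N-1-t}D_t\ge0 .
\]
By \eqref{head} and Lemma \ref{lem-bounded}, $\E D_t\le4\kappa\eps$, so $\E X\le8\kappa^2\eps=\eta^2$. Hence $F(z^N)\le8\eta^2$ with probability at least $3/4$, and with certainty if the rule is deterministic.

Finally, suppose that $F(z^N)\le8\eta^2$. Put $s=\|y-Az^N\|$ and $\Delta=(\|z^N\|_1-\|x\|_1)/\sqrt k$, so that $s^2/2+\eta\Delta\le8\eta^2$. Then $\Delta\le8\eta$. If $\Delta\ge0$, then $s\le4\eta$. If $\Delta<0$, then the sparsity of $x$ and \eqref{sharp} give $-\Delta\le\|z^N-x\|\le\kappa(s+\eta)$. In that case $s^2\le16\eta^2+2\kappa\eta(s+\eta)$, which implies $(s-\kappa\eta)^2\le19\kappa^2\eta^2$. In both cases $s\le6\kappa\eta$. Using \eqref{sharp} again,
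\[
\|z^N-x\|\le\kappa(6\kappa\eta+\eta+8\eta)\le15\kappa^2\eta .
\]
Therefore $\|y-Av\|\le\|v-x\|+\eta\le31\kappa^2\eta<1/2$.
\end{proof}

Call iteration $p$ \emph{regular} if $\rho_p>0$ and $\|\nu\|\le\eta\rho_p$. Since $\rho_{p+1}\le\rho_p/2$, the regular iterations form an initial segment of the run. The following lemma removes the dependence on the accuracy.

\begin{lemma}\label{lem-width}
In a regular iteration, $Q\subseteq\supp(x)$. Moreover, for each regular iteration there is an integer $j_p\in[k]$, determined by $x$ and $\rho_p$, such that \eqref{wide} holds at $b=x^p$ for all $j\ge j_p$. In every run,
\[
\sum_{p\ \mathrm{regular}}j_p\le K .
\]
\end{lemma}

\begin{proof}
In a regular iteration, \eqref{lower} gives $\|v-x\|\le\kappa(\rho_p/2+\|\nu\|)\le\kappa\rho_p$. Thus S2 adds only indices in $\supp(x)$, and it adds every $i$ with $|x_i|>2\kappa\rho_p$.

Let $\mu_1\le\mu_2\le\cdots$ be the nonzero magnitudes in $x$. Set $\tau_0=0$ and $\tau_i=(\mu_1^2+\dots+\mu_i^2)^{1/2}$, and define
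\[
I_p=\{i:\ \eps\rho_p<\tau_i\le3\kappa\rho_p\},\qquad j_p=\max\{1,|I_p|\}.
\]
Let $\Omega=\supp(x^p)$, and let $i_0\ge0$ be the largest index with $\tau_{i_0}\le\eps\rho_p$. Suppose that $l$ of the entries of $x$ with rank above $i_0$ lie outside $\Omega$. Then
\[
\mu_{i_0+1}^2+\dots+\mu_{i_0+l}^2\le\|x_{\overline\Omega}\|^2\le\|x-x^p\|^2\le4\kappa^2\rho_p^2 .
\]
So $\tau_{i_0+l}\le3\kappa\rho_p$, which shows that $l\le|I_p|$. Deleting these $l$ entries from $x_{\overline\Omega}$ leaves a vector of norm at most $\tau_{i_0}$. This proves \eqref{wide} for $j\ge j_p$.

An index $i$ belongs to $I_p$ only if $\tau_i/(3\kappa)\le\rho_p<\tau_i/\eps$. As $\rho_p$ is at least halved in each iteration,
\begin{equation}\label{windows}
\sum_p|I_p|\le k\big(1+\log_2(3\kappa/\eps)\big).
\end{equation}

It remains to count the regular iterations with $I_p=\emptyset$. Let $p$ be one of them, and suppose that $p+1$ is also regular. Let $i$ be the number of magnitudes $\mu_l\le2\kappa\rho_p$. After S2 we have $\|x_{\overline Q}\|\le\tau_i$, and so
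\[
\rho_{p+1}\le\|y-Ax_Q\|\le\tau_i+\|\nu\|\le\tau_i+\rho_{p+1}/2 .
\]
Thus $0<\rho_{p+1}\le2\tau_i$, and in particular $i\ge1$. If $\tau_i>\eps\rho_p$, then the least $l$ with $\tau_l>\eps\rho_p$ would satisfy $l\le i$ and $\tau_l\le\tau_{l-1}+\mu_l\le3\kappa\rho_p$, contrary to $I_p=\emptyset$. Hence
\[
\rho_{p+1}\le2\tau_i<\rho_p .
\]
For each $i$ this can hold for only one $p$. Allowing for the last regular iteration, at most $k+1$ regular iterations have $I_p=\emptyset$. Adding this to \eqref{windows} proves the lemma.
\end{proof}

We can now state the error bound for VTP.

\begin{theorem}\label{thm-vtp}
Let $A$ be $\kappa$-admissible and let $y=Ax+\nu$ with arbitrary $x$ and $\nu$. Put $S=\mathcal L_k(x)$ and $\nu'=\nu+Ax_{\overline S}$. For any selection rule, VTP returns a $k$-sparse vector $\hat x$ such that, with probability at least $9/10$,
\begin{equation}\label{error}
\|y-A\hat x\|\le64\kappa^2\|\nu'\|\qquad\text{and}\qquad\|\hat x-x_S\|\le65\kappa^3\|\nu'\| .
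\end{equation}
For a deterministic rule, \eqref{error} always holds. In every run, the widths of all calls to the rule sum to at most $60NK=O(k)$.
\end{theorem}

\begin{proof}
Replace $(x,\nu)$ by $(x_S,\nu')$, and first ignore the limit on the total width. Condition on the run up to the start of a regular iteration $p$. The trials of width less than $j_p$ have total width at most $2j_p$. Number the remaining trials by $i=0,1,\dots$. Trial $i$ has width at most $2^{i+1}j_p$. By Lemmas \ref{lem-trial} and \ref{lem-width}, it is reached with probability at most $4^{-i}$. So the iteration ends almost surely, and its expected total width is at most $6j_p$.

Summing over $p$ and using Lemma \ref{lem-width}, we see that the regular iterations are finite in number and have expected total width at most $6K$. This total is at most $60K$ with probability at least $9/10$, and always if the rule is deterministic. Also $|Q|\le k$ in all these iterations. On this event VTP therefore reaches an iterate that is not regular, for which $\rho_p\le\|\nu'\|/\eta$. Later iterations only decrease the residual. This proves the first inequality in \eqref{error}, and the second follows from \eqref{lower}. The last assertion holds because a trial calls the rule $N$ times.
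\end{proof}

\section{Analysis of VTP-T and VTP-M}\label{sec-rules}

By Theorem \ref{thm-vtp}, it remains to show that selections of small width are cheap. We begin with the entry model.

\begin{lemma}\label{lem-tournament}
Under \eqref{upper}, tournament selection satisfies \eqref{head}. A call of width $j$ reads $O(nj)$ entries and performs $O(nj)$ operations.
\end{lemma}

\begin{proof}
The random variable $A_{hi}\|r\|^2/r_h$ has mean $g_i$ and second moment at most $\|r\|^2\|a_i\|^2\le\|r\|^2$. Thus $\E|\hat g_i-g_i|\le\|r\|/\sqrt{q_l}$ in round $l$, conditionally on the earlier rounds.

Let $\pi(i)$ be the final survivor in the group of $i$. Follow $i$ through the tournament, passing to the opponent whenever the current index is eliminated. If $i'$ is eliminated by $i''$, then $|g_{i'}|-|g_{i''}|\le|\hat g_{i'}-g_{i'}|+|\hat g_{i''}-g_{i''}|$. Therefore
\begin{equation}\label{loss}
\E\big(|g_i|-|g_{\pi(i)}|\big)_+\le\sum_{l\ge0}\frac{2\|r\|}{\sqrt{q_l}}\le\frac{11\|r\|}{\sqrt q}.
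\end{equation}
Let $\Lambda=\mathcal L_j(g)$, and let $\Lambda'$ consist of the indices in $\Lambda$ that share a group with another index of $\Lambda$. Each $i\in\Lambda$ lies in $\Lambda'$ with probability at most $j/d$. The map $\pi$ is injective on $\Lambda\setminus\Lambda'$, so $\|g_J\|^2\ge\sum_{i\in\Lambda\setminus\Lambda'}g_{\pi(i)}^2$. Hence
\[
\|g_\Lambda\|^2-\|g_J\|^2\le\|g_{\Lambda'}\|^2+2\sum_{i\in\Lambda}|g_i|\big(|g_i|-|g_{\pi(i)}|\big)_+ .
\]
By \eqref{dual}, $\|g_\Lambda\|\le\|r\|$ and $\|g_\Lambda\|_1\le\sqrt j\|r\|$. With \eqref{loss}, the expectation of the right-hand side is at most $(j/d+22\sqrt{j/q})\|r\|^2\le\eps^2\|r\|^2$.

A group of size $s$ has $\lceil s/2^l\rceil$ survivors before round $l$, and they form at most $s/2^l$ pairs. So T2 reads at most $\sum_l2nq_l/2^l=O(nq)$ entries, with a proportional number of operations. Only rounds $l<\log_2n$ occur, so $O(qn^{0.6})$ row indices are drawn in total. After $O(m)$ operations to form cumulative probabilities, each draw costs $O(\log m)$ by bisection. Step T3 reads at most $dm$ entries. Since $m<n$ and $d,q=O(j)$, all these costs are $O(nj)$.
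\end{proof}

\begin{theorem}\label{thm-entry}
Let $A$ be $\kappa$-admissible and let $y=Ax+\nu$. Then VTP-T reads $O(nk)$ entries of $A$ and performs $O(nk+mk^2)$ operations. Its output satisfies \eqref{error} with probability at least $9/10$.
\end{theorem}

\begin{proof}
Theorem \ref{thm-vtp} and Lemma \ref{lem-tournament} give the error bound, and they show that all selections together cost $O(nk)$. The other steps use only columns already read in T3.

There are at most $60K=O(k)$ trials. Each one handles $O(1)$ vectors with $O(k)$ nonzero entries and costs $O(mk)$ apart from its selections. The set $Q$ only grows, and least squares problems are solved only while $|Q|\le k$. Its columns are then independent by \eqref{lower}. A QR factorization of these columns can thus be maintained at a total cost of $O(mk^2)$. Each of the $O(k)$ least squares problems then costs $O(mk)$.
\end{proof}

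We turn to the product model. The difficulty is that one random matrix $\Pi$ is used for many adaptively generated residuals. The exact evaluation in M2 resolves it, because it makes the run coincide with one that does not depend on $\Pi$.

\begin{theorem}\label{thm-product}
Let $A$ be $\kappa$-admissible and let $y=Ax+\nu$. Then VTP-M reads $O(k)$ columns. It uses $O(j_0\log n)$ products that do not depend on $y$, and $O(k/(j_0+1))$ further products. Its output satisfies \eqref{error} with probability at least $1-1/n$. For $j_0=\lfloor(\eps^2/9)\sqrt{k/\log_2n}\rfloor$, the total number of products is
\[
O\big(\sqrt{k\log n}\big).
\]
For $j_0=0$, the algorithm is deterministic, always satisfies \eqref{error}, and uses $O(k)$ products.
\end{theorem}

\begin{proof}
Consider the reference rule that always performs M1 and M3. Any entry of $\HT_j(g)$ that it omits has magnitude below $\eps\|r\|/\sqrt j$, so it is a deterministic selection rule. By Theorem \ref{thm-vtp}, VTP with this rule satisfies \eqref{error}. This settles the case $j_0=0$.

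Now let $j_0\ge1$. The reference run passes at most $60NK$ residuals to the rule, and these residuals depend only on $(A,y)$. For fixed $a,r$ and $0<t<1$, the chi-square tail bound and polarization give
\[
\Pr\big(|\ip{\Pi a}{\Pi r}-\ip ar|>t\|a\|\|r\|\big)\le4e^{-Mt^2/8}.
\]
Take $t=\eps/(3\sqrt{j_0})$ and apply a union bound. With probability at least $1-1/n$,
\begin{equation}\label{sketch}
\|A^T\Pi^T\Pi r-A^Tr\|_\infty\le\frac{\eps\|r\|}{3\sqrt{j_0}}
\end{equation}
for every residual $r$ of the reference run.

Suppose that \eqref{sketch} holds for some $r\ne0$, and let $j\le j_0$. Every index with $|g_i|\ge\eps\|r\|/\sqrt j$ is a candidate, and every candidate has $|g_i|\ge\eps\|r\|/(3\sqrt j)$. By \eqref{dual}, any set of at most $2k$ candidates has at most $9j/\eps^2\le k$ elements. So there are at most $9j/\eps^2$ candidates in all, and M2 and M3 return the same set as the reference rule. By induction on the calls, the two runs coincide.

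A call of width $j$ reads $O(j)$ columns, and the widths sum to at most $60NK$. Hence $O(k)$ columns are read, and at most $60NK/(j_0+1)$ calls use M1. Substituting the stated value of $j_0$ gives the total.
\end{proof}

Cai and Zhang proved that \eqref{l1} recovers every $k$-sparse vector if $\delta_k<1/3$ and $k\ge2$ \cite{CZ13}, or if $\delta_{\lceil tk\rceil}<\sqrt{(t-1)/t}$ for some $t\ge4/3$ \cite{CZ14}. Lemma \ref{lem-adm} therefore gives the following result.

\begin{corollary}\label{cor-rip}
Suppose that $\delta_k\le\delta<1/3$ with $k\ge2$, or that $\delta_{\lceil tk\rceil}\le\delta<\sqrt{(t-1)/t}$ with $t\ge4/3$. Then Theorems \ref{thm-entry} and \ref{thm-product} apply to the data $(A/2,y/2)$, with constants depending only on the gap between $\delta$ and the threshold. In particular, a $k$-sparse $x$ is recovered exactly from $y=Ax$ with the costs and probabilities stated there.
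\end{corollary}

\begin{remark}
Running VTP-T $l$ times and keeping the output with the smallest residual lowers the failure probability to $10^{-l}$. For noiseless sparse data, a zero residual certifies that $\hat x=x$, by \eqref{lower}. Repeating until this happens gives an algorithm that never errs and reads $O(nk)$ entries in expectation.
\end{remark}

\section{Lower bounds}\label{sec-lower}

The bounds in this section allow unlimited computation and hold for arbitrarily small restricted isometry constants. Fix $\delta\in(0,1)$. We use the following standard fact \cite[Theorem 9.2]{FR13}. There is a constant $C_\delta\ge26$ such that, if
\begin{equation}\label{m0}
m\ge m_0:=\lceil C_\delta k\ln(en/k)\rceil
\end{equation}
and $G\in\R^{m\times n}$ has independent standard Gaussian entries or independent uniform signs, then $\delta_{3k}(G/\sqrt m)\le\delta$ with probability at least $0.99$.

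\subsection{Number of entries}

The first bound uses a change of measure of the kind familiar from bandit problems.

\begin{theorem}\label{lb-entry}
Let $m_0\le m<n$ and $C\ge1$. Suppose that a randomized algorithm reads at most $T$ entries. Suppose also that, for all $A$ with $\delta_{3k}\le\delta$, all $k$-sparse $x$ and all $\nu$, its output satisfies $\|\hat x-x\|\le C\|\nu\|$ with probability at least $2/3$. Then
\[
T\ge\frac{nk}{3200\,C^2}.
\]
\end{theorem}

\begin{proof}
Let $A=G/\sqrt m$, where $G$ has independent uniform signs. Let $s_1,\dots,s_k$ be uniformly random distinct indices, let $S$ be the set they form, and put $x=k^{-1/2}\sum_le_{s_l}$, where the $e_i$ are the coordinate vectors. Let $\nu=\sigma\zeta/\sqrt m$, where $\sigma=1/(40C)$ and the $\zeta_h$ are independent with density $e^{-|t|}/2$. Denote this experiment by $P$.

Since $\E\|\nu\|^2=2\sigma^2$, with probability at least $0.97$ we have both $\delta_{3k}\le\delta$ and $C\|\nu\|\le1/4$. Let $\hat S=\{i:\hat x_i>1/(2\sqrt k)\}$, replaced by $\emptyset$ if it has more than $2k$ elements. If $\|\hat x-x\|\le1/4$, then $\hat S$ and $S$ differ in at most $k/4$ indices. By symmetry,
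\[
P(s_k\in\hat S)=\E|\hat S\cap S|/k\ge\tfrac34\cdot\tfrac23\cdot0.97>0.48 .
\]

Let $P'$ be the experiment in which column $s_k$ of $G$ is resampled after $y$ has been formed. Under $P'$ and given $s_1,\dots,s_{k-1}$, the index $s_k$ is uniform on $n-k+1$ values and independent of $(A,y)$. Thus $P'(s_k\in\hat S)\le2k/(n-k+1)\le0.08$, and the expected number of entries read in column $s_k$ is at most $T/(n-k+1)$.

Condition on $s_1,\dots,s_k$, on $y$, on the other columns and on the random choices of the algorithm. These have the same joint law in both experiments. The signs in column $s_k$ are then independent, and under $P'$ they are unbiased. Under $P$, the sign in row $h$ has log-odds $2b_h$ with $|b_h|\le1/(\sigma\sqrt k)$, because the log-density of $\zeta_h$ is $1$-Lipschitz. The Kullback--Leibler divergence of the unbiased sign from this one is $\ln\cosh b_h\le1/(2\sigma^2k)$. By the chain rule, the joint laws of $s_k$ and the transcript of the algorithm satisfy
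\[
\mathrm{KL}(P'\,\|\,P)\le\frac{T}{2\sigma^2k(n-k+1)} .
\]
By Pinsker's inequality, the left-hand side is at least $2(0.4)^2$. Hence $T\ge0.64\sigma^2k(n-k+1)\ge\sigma^2nk/2$.
\end{proof}

Thus VTP-T reads the optimal order of entries for all $m\ge m_0$. Its operation count also has optimal order when $mk=O(n)$.

\subsection{Number of products for deterministic algorithms}

The next proof uses a resisting oracle in the manner of \cite{NY83}.

\begin{theorem}\label{lb-det}
Let $m_0+B+2k\le m<n$. Suppose that a deterministic algorithm in the product model reads at most $B$ columns and recovers every $k$-sparse $x$ from $y=Ax$ whenever $\delta_{3k}\le\delta$. Then it uses at least $k$ products on some such input.
\end{theorem}

\begin{proof}
Put $\lambda=\delta/3$ and let $y=u_1$ be a unit vector. We fix the columns of $A$ while the algorithm runs. A unit vector is called new if it is orthogonal to all query vectors, all fixed columns and all vectors $u_t$ that have appeared so far.

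When a column that is not yet fixed is read, fix it as a new vector. When the $t$th product $A^Tv_t$ is requested, choose a new vector $u_{t+1}$ and an index $s_t$ whose column is not yet fixed, and fix $a_{s_t}=u_t-\lambda u_{t+1}$. Answer with $\ip{a_i}{v_t}$ for the fixed columns and with $0$ for the others. Since $u_t$ and $u_{t+1}$ are orthogonal to $v_1,\dots,v_{t-1}$, every column agrees with the answers given before it was fixed.

Consider any moment at which $T\le k-1$ products and at most $B$ reads have been answered. Choose any index $s_{T+1}$ whose column is not yet fixed, and set $a_{s_{T+1}}=u_{T+1}$. All the vectors that have appeared span at most $B+2k$ dimensions. By \eqref{m0}, the remaining columns can be placed in the orthogonal complement so that they form a matrix with $\delta_{3k}\le\delta$.

The completed matrix agrees with all the answers. Its columns fall into three mutually orthogonal groups: the orthonormal columns fixed by reads, the columns $a_{s_1},\dots,a_{s_{T+1}}$, and the remaining ones. The second group has singular values in $[1-\lambda,1+\lambda]$. Hence $\delta_{3k}(A)\le\delta$. Moreover, the $k$-sparse vector $x=\sum_{t=1}^{T+1}\lambda^{t-1}e_{s_t}$ satisfies $Ax=u_1=y$.

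There are at least two choices of $s_{T+1}$, and they give different vectors $x$. So the algorithm cannot stop at this moment. It cannot read more than $B$ columns either, because the answers come from a valid input. It must therefore request a $k$th product.
\end{proof}

With $B$ of order $k^2$, the theorem covers every deterministic pursuit algorithm that uses one gradient and $O(k)$ columns per iteration. No choice of stepsizes, and no momentum of any order, lowers the worst-case number of its iterations below $k$.

\subsection{Number of products for randomized algorithms}

We first show that a sparse combination of Gaussian columns stays hidden from a few products, unless the query vectors are well aligned with that combination.

\begin{lemma}\label{lem-hide}
Let $R,B\ge1$, $j=36R$ and $L\ge8j$ be integers. Divide $[jL]$ into $j$ cells of size $L$. Let $S$ contain one independent uniform index from each cell, and let $\xi$ be a uniformly random unit vector supported on $S$. Fix $w\in\R^m$, let $G_0\in\R^{m\times jL}$ be an independent standard Gaussian matrix, and put
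\[
G_1=G_0(I-\xi\xi^T)+w\xi^T .
\]
Suppose that a procedure reads at most $B$ columns of a matrix $G$ and requests at most $R$ products $G^Tv_l$. Suppose that, whatever the answers, the $v_l$ are orthonormal and $\sum_l\ip{v_l}{w}^2\le9R$. Then the following two quantities are at most $\tau:=3\sqrt{jB/L}$:
\begin{itemize}
\item[(i)] the probability that it reads a column in $S$ when $G=G_1$;
\item[(ii)] the total variation distance between its transcripts for $G=G_1$ and $G=G_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $b_l=\ip{v_l}{w}$. We use two auxiliary experiments, in which query $l$ produces a vector $g_l\in\R^{jL}$. Given $\xi$ and the past, $g_l$ has law $\mathcal N(b_l\xi,I-\xi\xi^T)$ under $P_1$ and law $\mathcal N(0,I)$ under $P_0$. When column $i$ is first read, it is simulated as $\sum_l(g_l)_iv_l$, summed over the past queries, plus an independent standard Gaussian vector in their orthogonal complement. Product $l$ is answered by $g_l$, except that the coordinates of columns already read are computed from those columns.

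Under $P_0$ this reproduces the case $G=G_0$. Under $P_1$ it reproduces the case $G=G_1$ until a column in $S$ is requested. So it suffices to prove
\begin{equation}\label{hide-goal}
P_1(\text{a column in $S$ is read})\le2\sqrt{jB/L},\qquad \mathrm{TV}(P_1,P_0)\le\sqrt{j/L},
\end{equation}
where the distance refers to the laws of $(g_1,\dots,g_R)$. We fix all auxiliary randomness, and we pad with $b_l=0$ so that there are exactly $R$ vectors. Each $b_l$ is then a function of $g_1,\dots,g_{l-1}$.

Given $S$, let $\Gamma\in\R^{R\times j}$ have as its rows the restrictions of the $g_l$ to $S$. Let $f_\Gamma$ be the density of the image under $\Gamma$ of a uniform unit vector in $\R^j$. It is bounded and continuous for almost every $\Gamma$, since $j>R+2$. Let $\phi$ be the standard Gaussian density on $\R^R$. Bayes' formula, applied one row at a time, shows that the likelihood ratio of $P_1(\cdot\mid S)$ to $P_0$ is $Z_S=f_\Gamma(b)/\phi(b)$. We claim that
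\begin{equation}\label{second}
\E_0[Z_SZ_{S'}]\le3^{|S\cap S'|}.
\end{equation}

To prove this, replace $\xi$ by $\gamma\xi$ with $0<\gamma<1$ in the law of $g_l$. Given $\xi$, the likelihood ratio of $g_l$ becomes $\mathcal M_\gamma(b_l,\ip{g_l}{\xi})$. Here $\mathcal M_\gamma(s,t)=\sum_{i\ge0}\gamma^ih_i(s)h_i(t)$ is the Mehler kernel, and the $h_i$ are the orthonormal Hermite polynomials. Let $\xi'$ be a unit vector, and put $\vartheta=\ip{\xi}{\xi'}$ and $c=\gamma^2\vartheta$. Given the past, the product of the ratios for $\xi$ and $\xi'$ has $P_0$-expectation
\[
\mathcal M_c(b_l,b_l)=\frac1{\sqrt{1-c^2}}\exp\Big(\frac{cb_l^2}{1+c}\Big)\le\frac{\exp(|\vartheta|b_l^2)}{\sqrt{1-\vartheta^2}} .
\]
So the product of the ratios over the first $l$ rows, divided by the product of these upper bounds, is a supermartingale. Recall that $\sum_lb_l^2\le9R$. The averaged likelihood ratio for the parameter $\gamma$ is obtained from $f_\Gamma$ by rescaling and Gaussian smoothing, and hence tends to $Z_S$ as $\gamma\to1$. Fatou's lemma now gives
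\begin{equation}\label{overlap}
\E_0[Z_SZ_{S'}]\le\E\big[(1-\vartheta^2)^{-R/2}e^{9R|\vartheta|}\big],
\end{equation}
where $\xi$ and $\xi'$ are independent uniform unit vectors on $S$ and $S'$.

Let $\ell=|S\cap S'|$. If $\ell=0$, then $\vartheta=0$ and \eqref{second} holds. Otherwise $\vartheta$ has the law of $\sqrt U\,\omega$, where $U=\|\xi'_{S\cap S'}\|^2$ and $\omega$ is one coordinate of an independent uniform unit vector in $\R^j$. The moments of the beta distribution give
\[
\E(1-\vartheta^2)^{-R}\le\E(1-\omega^2)^{-R}=\prod_{i=1}^R\frac{j-2i}{j-1-2i}\le2 .
\]
We also have $\E e^{t|\omega|}\le2e^{t^2/(2j)}$ for $t\ge0$. The product of $U$ with an independent $\chi^2_j$ variable has law $\chi_\ell^2$, so Jensen's inequality yields
\[
\E e^{18R|\vartheta|}\le2\E e^{jU/8}\le2\E e^{\chi^2_\ell/8}=2(4/3)^{\ell/2}.
\]
By Cauchy--Schwarz, the right-hand side of \eqref{overlap} is at most $2(4/3)^{\ell/4}\le3^\ell$. This proves \eqref{second}.

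For independent $S$ and $S'$, the overlap is binomial with parameters $j$ and $1/L$. Let $Z=\E_SZ_S$ and $Y_i=\E_S[Z_S\mid i\in S]$. Since $L\ge8j$,
\[
\E_0Z^2\le(1+2/L)^j\le1+4j/L,\qquad \E_0Y_i^2\le3(1+2/L)^j\le4 .
\]
The first bound gives $\mathrm{TV}(P_1,P_0)\le\frac12(\E_0Z^2-1)^{1/2}\le\sqrt{j/L}$. By the second bound and Cauchy--Schwarz,
\[
P_1(\text{a column in $S$ is read})\le\frac1L\sum_{i=1}^{jL}\E_0\big[Y_i\mathbf 1_{\{i\text{ is read}\}}\big]\le\frac1L\sqrt{4jL}\,\sqrt B .
\]
This establishes \eqref{hide-goal}.
\end{proof}

We apply the lemma to a signal with about $\sqrt k$ widely separated scales, each carrying about $\sqrt k$ entries.

\begin{theorem}\label{lb-rand}
There is an absolute constant $C_0$ with the following property. Let $k\ge C_0$, $B\ge1$, $n\ge C_0k^4B$ and $m_0\le m<n$, and let $A=G/\sqrt m$ with $G$ standard Gaussian. There is a random $k$-sparse vector $x$, independent of $A$, such that any algorithm using at most $B$ columns and fewer than $\lfloor\sqrt k/6\rfloor$ products recovers $x$ from $y=Ax$ with probability at most $1/10$. In particular, no such algorithm succeeds with probability $2/3$ on every input with $\delta_{3k}\le\delta$.
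\end{theorem}

\begin{proof}
Put $R=\lfloor\sqrt k/6\rfloor$, $j=36R$, $L=\lfloor n/k\rfloor$ and $\lambda=m^{-2}$. Then $Rj\le k$. Take $R$ disjoint blocks of $jL$ columns each. In block $s$, draw an independent vector $\xi^s$ as in Lemma \ref{lem-hide}, and define
\[
x=\sum_{s=1}^R\lambda^{s-1}\xi^s,\qquad w_s=G\xi^s,\qquad\text{so that}\qquad \sqrt m\,y=\sum_{s=1}^R\lambda^{s-1}w_s .
\]
The $w_s$ are independent standard Gaussian vectors, and they are independent of the $\xi^s$. Given $w_1,\dots,w_R$, the blocks are independent, and block $s$ has the law of $G_1$ with $w=w_s$.

By padding and Gram--Schmidt orthogonalization, we may assume that the algorithm requests exactly $R-1$ products, with orthonormal vectors $v_1,\dots,v_{R-1}$. At the end, let it read one more column, chosen from the support of its output in block $R$ if there is such a column. A successful run then reads a column in $\supp(\xi^R)$. Put $\tau=3\sqrt{j(B+1)/L}$.

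We \emph{cut} the run just after $v_t$ is chosen, and before it is answered, if
\begin{equation}\label{cut}
\sum_{l\le t}\ip{v_l}{w_s}^2>9R\quad\text{for some } s>t .
\end{equation}
Condition on all the $w_s$ and on the columns outside block $R$. The run, with this cutting rule, satisfies the assumptions of Lemma \ref{lem-hide} for block $R$. By part (i),
\begin{equation}\label{success}
\Pr(\text{success})\le\tau+\Pr(\text{the run is cut}).
\end{equation}

Fix $t$, and consider the run up to the choice of $v_t$. The products answered so far satisfy the assumptions of Lemma \ref{lem-hide} for every block $s\ge t$. Replace these blocks one at a time by fresh standard Gaussian matrices, keeping $w_1,\dots,w_R$ and $y$ unchanged. By part (ii), this changes the probability of a cut at time $t$ by at most $R\tau$.

In the resulting experiment, let the algorithm run without cuts. The vectors $v_1,\dots,v_t$ depend on $w_t,\dots,w_R$ only through $y_t=\sum_{s\ge t}\lambda^{s-t}w_s$. For $s>t$, write
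\[
w_s=\E[w_s\mid y_t]+w_s^\perp .
\]
The first term has expected squared norm at most $\lambda^2m=m^{-3}$, so its norm exceeds $1$ with probability at most $m^{-3}$. The second term is a centered Gaussian vector with covariance at most $I$, and it is independent of $v_1,\dots,v_t$. By Gaussian concentration, its projection on their span has norm above $2\sqrt R$ with probability at most $e^{-R/2}$. Since $(1+2\sqrt R)^2\le9R$, the event \eqref{cut} has probability at most $R(m^{-3}+e^{-R/2})$ in this experiment.

Summing over $t<R$ and using \eqref{success}, we obtain
\[
\Pr(\text{success})\le R^2\big(\tau+m^{-3}+e^{-R/2}\big).
\]
Since $R^4j\le k^3$ and $L\ge C_0k^3B/2$, we have $R^2\tau\le6/\sqrt{C_0}$. For large $C_0$, the condition $L\ge8j$ holds and the right-hand side is at most $1/10$. The last assertion follows because $\delta_{3k}(A)\le\delta$ with probability at least $0.99$.
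\end{proof}

\section{Conclusions}

This paper has studied how far the acceleration of thresholding algorithms can go. Under the sharp RIP conditions of $\ell_1$-minimization, the number of matrix entries needed for stable recovery is $\Theta(nk)$, and VTP-T attains it. In the product model with $O(k)$ columns and large enough dimensions, deterministic exact recovery takes $\Theta(k)$ products, so momentum alone cannot improve this order. Stored random products improve it to $\sqrt k$, and this is optimal, both up to a factor $\sqrt{\log n}$.

That factor remains open. The entry bound of Theorem \ref{lb-entry} uses noise, and we have not proved it for algorithms that only have to handle exact data. The product bounds use signals of large dynamic range, which is unavoidable because $O(\log(1/\epsilon))$ gradients give relative accuracy $\epsilon$. Finding parameters that make the variable-width strategy competitive at practical problem sizes is a separate question.

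\end{document}
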